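# A short proof of Le Cam's bound on the Prokhorov distance between the empirical process and its Gaussian bridge

Claude

*Autonomous unpublished manuscript*

## 1) Introduction.

Let $\xi_1,\dots,\xi_n$ be independent observations in a measurable space $(\mathbf X,\mathbf A)$, with arbitrary distributions $P_1,\dots,P_n$. Their empirical process is

$$Z_n(A)=\frac1{\sqrt n}\sum_{j=1}^n\,[I_A(\xi_j)-P_j(A)].$$

Write $G_n$ for the centered Gaussian process with the covariances of $Z_n$. Let $\mathbf F\subset\mathbf A$ be a nonempty Vapnik–Červonenkis class with exponent $v\ge1$, and let $\|\cdot\|$ be the uniform norm on the space $\mathbf B$ of bounded functions on $\mathbf F$.

Le Cam (1988, Theorem 2), following Massart (1986), proved under measurability conditions that $Z_n$ and $G_n$ can be coupled so that $\Pr^*\{\|Z_n-G_n\|\ge\phi\}\le\phi$. Here $\Pr^*$ is outer probability, and $\phi$ depends on $v$ and $n$ only. It satisfies

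$$\phi(v,n)\le n^{-1/(8+20v)}\,[\,C_3(v)+C_2(v)\sqrt{\log n}\,] \tag{1}$$

with explicit $C_2$ and $C_3$. This note gives a short proof of the following form of that theorem.

*If $n\ge2$ and the measurability condition (A) of Section 3 holds, such a coupling exists with*

$$\phi(v,n)=35\sqrt v\;n^{-1/(8+6v)}\log n. \tag{2}$$

Condition (A) is part of Le Cam's assumptions and always holds for countable classes. We shall check that (2) yields (1), constants included.

The usual plan goes back to Dudley and Philipp (1983). One couples the processes on a finite subclass and bounds the two errors of discretization. The most elementary treatments known to us base the coupling on the theorem of Yurinskii (1977); see Le Cam (1988), Pollard (2002, Chapter 10) and Cattaneo, Masini and Underwood (2025, 2026). That route builds smooth approximations to indicators of arbitrary sets, applies Lindeberg's method to them, and invokes Strassen's theorem. The coupling of the vectors must then be extended to the processes by conditional distributions or a gluing lemma. Berthet and Mason (2006), for identically distributed observations, use a much deeper theorem of Zaitsev, together with the concentration inequalities of Talagrand and Borell.

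We keep the plan, but write the coupling down. It is formula (4) below, and it lives on the original probability spaces, so that it couples the whole processes at once. No smoothed indicators, Strassen theorem or gluing lemma are needed. The discretization of $Z_n$ takes one symmetrization, without a chain. A short chain is used for $G_n$ and also proves that it has bounded paths. The separate devices are classical and are credited where they occur. What is offered here is their arrangement into a complete elementary proof.

Beyond basic measure theory, two facts are taken for granted.

a) The tail bound $2e^{-x^2/2s^2}$ holds for the absolute value of a centered normal variable of variance at most $s^2$. It also holds for $|\sum\varepsilon_ju_j|$ when the $\varepsilon_j$ are independent fair signs and $\sum u_j^2\le s^2$ (Hoeffding (1963)).

b) The exponent bounds the number of traces:

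$$\mathbf F\text{ has at most }(m+1)^v\text{ traces on any }m\text{ points.} \tag{3}$$

By Sauer (1972), (3) holds for integer $v$ as soon as no set of $v+1$ points is shattered. It therefore covers the usual conventions for the exponent. No other property of $v$ is used.

## 2) An explicit coupling of Yurinskii's type.

On $\mathbf R^k$ let $|\cdot|$ be the Euclidean norm and $|\cdot|_\infty$ the maximum norm.

**Theorem 1.** *Let $(\Omega_1,\mu_1)$ and $(\Omega_2,\mu_2)$ be arbitrary probability spaces. On the first, let $T_1=X_1+\dots+X_n$ be a sum of independent centered vectors in $\mathbf R^k$ with $\beta=\sum E|X_j|^3<\infty$. On the second, let $T_2$ be a centered Gaussian vector with the covariance of $T_1$. For any $\sigma,t>0$ there is a probability measure on $\Omega_1\times\Omega_2$, with marginals $\mu_1$ and $\mu_2$, under which*

$$\Pr\{|T_1-T_2|_\infty>2\sigma t\}\le\frac{\beta}{\sigma^3}+4k\,e^{-t^2/2}.$$

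**Proof.** Let $h$ be the density of $N(0,\sigma^2I)$. Put $f_i(y)=Eh(y-T_i)$ and $\Delta=\frac12\|f_1-f_2\|_1$. Consider on $\Omega_1\times\Omega_2\times\mathbf R^k$ the measure

$$d\rho=\frac{h(y-T_1(\omega_1))\;h(y-T_2(\omega_2))}{\max\{f_1(y),f_2(y)\}}\;\mu_1(d\omega_1)\,\mu_2(d\omega_2)\,dy. \tag{4}$$

Its total mass is $\int\min(f_1,f_2)=1-\Delta$. Integrating out either $\omega$ shows that its marginal on $\Omega_i\times\mathbf R^k$ is at most $h(y-T_i)\,d\mu_i\,dy$. Hence its marginal $\rho_i$ on $\Omega_i$ is at most $\mu_i$, and

$$\rho\{|T_1-T_2|_\infty>2\sigma t\}\le\sum_{i=1}^2\rho\{|y-T_i|_\infty>\sigma t\}\le4k\,e^{-t^2/2}.$$

Project $\rho$ on $\Omega_1\times\Omega_2$ and, if $\Delta>0$, add $(\mu_1-\rho_1)\otimes(\mu_2-\rho_2)/\Delta$. The result has marginals $\mu_1$ and $\mu_2$, and the added mass is $\Delta$.

It remains to show that $\Delta\le\beta/\sigma^3$. Let $\partial_x$ denote differentiation along a vector $x\neq0$. With $z=\langle x,y\rangle/(\sigma|x|)$ one has

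$$\partial_x^3h(y)=-(|x|/\sigma)^3(z^3-3z)\,h(y).$$

Under $h$ the variable $z$ is standard normal, and $E(z^3-3z)^2=6$. Taylor's formula with integral remainder therefore gives

$$\big\|h(\cdot-x)-h+\partial_xh-\tfrac12\partial_x^2h\big\|_1\le\tfrac16\|\partial_x^3h\|_1\le\frac{|x|^3}{2\sigma^3}.$$

Let $Y_j$ be independent centered Gaussian vectors with the covariances of the $X_j$. Since $E|Y_j|^4\le3(E|X_j|^2)^2$, we have $E|Y_j|^3\le3E|X_j|^3$. The Taylor polynomial has the same expectation at $x=X_j$ as at $x=Y_j$, so

$$\|Eh(\cdot-X_j)-Eh(\cdot-Y_j)\|_1\le2E|X_j|^3/\sigma^3.$$

Convolution with a probability measure does not increase the $L_1$ norm. Replacing the $X_j$ by the $Y_j$ one at a time thus gives $\|f_1-f_2\|_1\le2\beta/\sigma^3$. ∎

**Remark.** The replacement argument is Lindeberg's. Total variation after convolution is the basis of the smoothing metrics of Rachev and Yukich (1989). Formula (4) is the classical maximal coupling (see Lindvall (1992)) of two noisy observations of $T_1$ and $T_2$, followed by Bayes' formula on each side. Because the noise has a density, nothing has to be assumed about the spaces $\Omega_i$.

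## 3) Reduction to a finite class.

Put $P=\frac1n\sum P_j$ and $\delta(q)=4v\,q^{-1}\log q$. Note that $G_n(A)-G_n(B)$ has variance at most $P(A\triangle B)$.

The first lemma is the sampling argument of Dudley (1978). Fixing the number of sets, instead of the radius, leaves no equation to solve.

**Lemma 1.** *For each integer $q\ge2$ there is a map $\tau:\mathbf F\to\mathbf F$ with at most $q^v$ values such that $P(A\triangle\tau A)<\delta(q)$ for all $A\in\mathbf F$.*

**Proof.** Suppose that $\lfloor q^v\rfloor+1$ members of $\mathbf F$ have mutual distances $P(A\triangle B)\ge\delta(q)$. They form at most $q^{2v}$ pairs. Draw $q-1$ independent points from $P$. The two sets of a given pair have the same trace with probability strictly less than $e^{-(q-1)\delta(q)}\le q^{-2v}$. So some draw makes all the traces distinct, contrary to (3). A maximal family with mutual distances at least $\delta(q)$ thus has at most $q^v$ members. Let $\tau A$ be a member nearest to $A$. ∎

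The second lemma is the chain argument of Dudley (1967).

**Lemma 2.** *Let $q\ge100$ and let $\tau$ be as in Lemma 1. Then $G_n$ has a version that is a Borel random element of a separable subspace of $\mathbf B$ and satisfies*

$$\Pr\{\|G_n-G_n\circ\tau\|>10\,v\,q^{-1/2}\log q\}\le3/q.$$

**Proof.** Let $\tau_i$ be the map given by Lemma 1 for $q^i$, with $\tau_1=\tau$. As $A$ varies there are at most $q^{3iv}$ differences $G_n(\tau_{i+1}A)-G_n(\tau_iA)$, each of variance at most $2\delta(q^i)$. The probability that one of them exceeds $t_i=8iv\,q^{-i/2}\log q$ in absolute value is at most $2q^{3iv}q^{-4iv}\le2q^{-i}$. Moreover

$$\sum_{i\ge1}2q^{-i}\le\frac3q,\qquad\sum_{i\ge1}t_i=\frac{8v\,q^{-1/2}\log q}{(1-q^{-1/2})^2}\le10\,v\,q^{-1/2}\log q.$$

Each $G_n\circ\tau_i$ takes its values in a finite dimensional subspace of $\mathbf B$. By Borel–Cantelli these processes converge uniformly, almost surely. The limit is a version of $G_n$, since $G_n(\tau_iA)\to G_n(A)$ in quadratic mean. The two sums give the stated bound. ∎

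For the empirical process, let

$$\mathbf D_\delta=\{A\setminus B:\ A,B\in\mathbf F,\ P(A\setminus B)<\delta\}.$$

Take $\xi=(\xi_j)$ and an independent copy $\eta=(\eta_j)$ to be the coordinates of a product space, and put $u_j(D)=I_D(\xi_j)-I_D(\eta_j)$. Let $\Pr_\varepsilon$ refer to independent fair signs $\varepsilon_j$, with $\xi$ and $\eta$ held fixed. Our measurability condition says that symmetrization is permitted.

**(A)** *For all $\delta,x>0$,*

$${\Pr}^*\Big\{\sup_{D\in\mathbf D_\delta}\Big|\sum_j u_j(D)\Big|>x\Big\}\le E^*\,{\Pr}_\varepsilon\Big\{\sup_{D\in\mathbf D_\delta}\Big|\sum_j\varepsilon_ju_j(D)\Big|>x\Big\}.$$

It is discussed in Section 5.

**Lemma 3.** *Assume (A). Let $\delta>0$ and let $m$ be an integer with $e^m\ge2(2n+1)^{2v}$. Then*

$${\Pr}^*\Big\{\sup_{D\in\mathbf D_\delta}|Z_n(D)|>2\sqrt{11m\delta}+\frac{22m}{\sqrt n}\Big\}\le4^{-m}.$$

**Proof.** Let $U(\xi)=\sqrt n\sup|Z_n(D)|$ and $Y=\sup|\sum u_j(D)|$, the suprema being over $\mathbf D_\delta$. Both are at most $n$. If they are not measurable, replace them by their measurable envelopes. For every $D\in\mathbf D_\delta$,

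$$\sum u_j(D)^2\le\sum[I_D(\xi_j)+I_D(\eta_j)]\le V:=2n\delta+U(\xi)+U(\eta).$$

By (3), $\mathbf D_\delta$ has at most $(2n+1)^{2v}$ traces on the $2n$ observations. Thus (A) and Hoeffding's bound give

$$\Pr\{Y>x\}\le e^m\,E\,e^{-x^2/2V}.$$

Integration against $2m\,x^{2m-1}dx$ yields

$$EY^{2m}\le e^m\,m!\,E(2V)^m\le(2em)^m\,EV^m.$$

Let $R=(EU^{2m})^{1/2m}$. Since $\sqrt nZ_n(D)$ is the mean of $\sum u_j(D)$ over $\eta$, Jensen's inequality gives $R^{2m}\le EY^{2m}$. Hence, by Minkowski's inequality,

$$R^2\le2em\,(EV^m)^{1/m}\le11m\,(n\delta+R).$$

It follows that $R\le\sqrt{11mn\delta}+11m$. Finally $\Pr\{U>2R\}\le4^{-m}$ by Markov's inequality. ∎

**Remark.** The symmetrization is that of Vapnik and Červonenkis (1971). Bounding the random variance by the supremum itself is a familiar device; see van der Vaart and Wellner (2011). Related inequalities are in Baraud (2016) and Portier (2026). Le Cam's Lemma 2 is also of this kind. He applies it with $\delta$ of order $(\log n)/n$ and climbs from there by a chain. We apply Lemma 3 directly at the final scale.

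## 4) The bound on the Prokhorov distance.

**Theorem 2.** *Let $\mathbf F$ satisfy (3) with $v\ge1$. Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent with arbitrary distributions, and assume (A). Put $\gamma=1/(8+6v)$ and $\phi=35\sqrt v\,n^{-\gamma}\log n$. Then the observations and a version of $G_n$ can be defined on one probability space so that*

$${\Pr}^*\{\|Z_n-G_n\|\ge\phi\}\le\phi.$$

**Proof.** Let $q=\lfloor n^{2\gamma}\rfloor$, so that $q^{3v+4}\le n$. If $q<100$ then $\phi>1$ and any coupling will do. Assume $q\ge100$. Take $\tau$ from Lemma 1 and put $r=\sqrt{v/q}\,\log n$. We bound the three terms of

$$\|Z_n-G_n\|\le\|Z_n-Z_n\circ\tau\|+\|G_n-G_n\circ\tau\|+\|Z_n\circ\tau-G_n\circ\tau\|.$$

For the first term, apply Lemma 3 with $\delta=\delta(q)\le4(\log n)/(3q)$ and $m=\lfloor3v\log n\rfloor$. This $m$ is admissible, since $e^m\ge n^{3v}/e$ and $n\ge100$. As $n/q\ge100^{3v+3}$, the threshold in that lemma is at most

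$$\big(2\sqrt{44}+66\sqrt{vq/n}\,\big)\,r\le14r.$$

Now $Z_n(A)-Z_n(\tau A)=Z_n(A\setminus\tau A)-Z_n(\tau A\setminus A)$, and both sets belong to $\mathbf D_\delta$. So the first term is at most $28r$, except with outer probability at most $4^{-m}\le1/q$.

By Lemma 2 and $3v\log q\le\log n$, the second term is at most $4r$, except with probability at most $3/q$.

For the third term, apply Theorem 1 with $\Omega_1$ the space of the observations and $\Omega_2$ the space that carries the version of $G_n$ just used. Let $T_1$ and $T_2$ be the restrictions of $Z_n$ and $G_n$ to the $k\le q^v$ values of $\tau$. Then $|X_j|\le\sqrt{k/n}$, so $\beta\le k^{3/2}/\sqrt n$. Choose $\sigma=q^{-1/2}$ and $t=\log n\ge2$. Under the resulting coupling the third term is at most $2r$, except with probability at most

$$(q^{3v+3}/n)^{1/2}+4q^v/n\le q^{-1/2}+1/q.$$

The first two estimates each concern one marginal, so they remain valid under this coupling. Altogether $\|Z_n-G_n\|\le34r$, except with outer probability at most $q^{-1/2}+5/q$. Since $q^{-1/2}\le1.01\,n^{-\gamma}$, we have $34r<\phi$ and $q^{-1/2}+5/q\le2n^{-\gamma}\le\phi$. ∎

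**Corollary (Le Cam's theorem).** *Under (3) with $v\ge1$ and (A), for every $n\ge1$, the conclusion of Theorem 2 holds with a function $\phi(v,n)\le300\,v\,n^{-1/(8+20v)}$. In particular it holds with (1).*

**Proof.** Put $s=n^{1/(8+20v)}$. If $s\le300v$, take $\phi=1$. Otherwise use Theorem 2. Since $v\ge1$, we have $n^{-\gamma}\le s^{-2}$ and $\log n\le28v\log s\le28v\sqrt s$. Thus

$$\phi\le980\,(v/s)^{3/2}\le57\,v/s.$$

In Le Cam's statement $C_2(v)>0$ and $C_3(v)\ge128\,[(2v+1)\,4v\log2v]^{1/2}\ge300v$. This gives (1). ∎

## 5) Measurability.

Le Cam imposes two conditions. The first says that, on the differences of sets of $\mathbf F$, the processes $\sum u_j$ and $\sum\varepsilon_ju_j$ have the same distribution, and that this distribution may be computed by conditioning on $(\xi,\eta)$. Our (A) is what this asserts about the suprema over $\mathbf D_\delta$. His second condition, an inequality involving medians, is not needed.

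Condition (A) holds whenever the supremum on its left side is measurable for the completed product measure. Indeed, exchanging $\xi_j$ and $\eta_j$ preserves that measure and changes the sign of $u_j$. Averaging over the $2^n$ possible exchanges gives (A) with equality. This covers countable classes. It also covers classes whose indicators are pointwise limits of sequences from one countable subclass.

The envelope used in Lemma 3 is the almost surely smallest measurable $Y^*\ge Y$. It satisfies $\Pr\{Y^*>x\}=\Pr^*\{Y>x\}$; see van der Vaart and Wellner (1996, Section 1.2). The step by Jensen's inequality remains valid for envelopes. For every $D\in\mathbf D_\delta$ one has $|\sqrt nZ_n(D)|^{2m}\le E_\eta(Y^*)^{2m}$. The right side is measurable in $\xi$, so it also bounds $(U^*)^{2m}$ almost surely.

In Theorem 2 the process $Z_n$ is the natural empirical process of the observations, with no modification of its paths. Let $C\subset\mathbf B$ be any set for which $\Pr\{Z_n\in C\}$ is defined, and let $C^\phi$ be its closed $\phi$-neighborhood. The theorem gives

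$$\Pr\{Z_n\in C\}\le\Pr\{G_n\in C^\phi\}+\phi,$$

which is the bound in Prokhorov's form.

## 6) Comments on the exponent.

In his last section Le Cam raises the exponent $1/(8+20v)$, up to logarithmic factors, to $1/(8+10v)$ by a sharper entropy estimate and to $1/(2+12v)$ by Zaitsev's theorem. For every $v\ge1$ the exponent $1/(8+6v)$ of Theorem 2 is at least as large as both. The gain over the first comes from Theorem 1, where the dimension enters through $k^{3/2}/\sqrt n$ instead of $k^{5/2}/\sqrt n$.

We do not claim the best known rate. The inequalities of Cattaneo, Masini and Underwood (2025, 2026), proved with smoothed indicators and Strassen's theorem, involve only $k/\sqrt n$ apart from logarithms, and they lead to faster rates. The extra factor $\sqrt k$ is the cost of the direct total variation estimate in Section 2.
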